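\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pd}[1]{\mathbb{S}^{#1}_{++}}

\begin{document}
\title[A lower bound for geometric distances]{A lower bound for geometric distances between positive definite matrices of different dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
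Lim, Sepulchre, and Ye compare an $m\times m$ positive definite matrix with an $n\times n$ one by way of a principal submatrix, and prove that the two resulting point-to-set distances are equal. We show that there is little room to improve on this choice, even if the equality is only required approximately. Replace the submatrix by any order-preserving, homogeneous $C^1$ map, and let $3\le m\le n$. Then either the two distances differ by a factor greater than $11/10$ for some pair of matrices, or the map agrees, up to an absolute constant factor, with one that takes an ellipsoid to a fixed projection of a fixed section. Without smoothness the same holds with a threshold $1+\varepsilon_n$. No such gap exists for $m=2$, and $11/10$ cannot be raised to $\sqrt2$. We also obtain sharp constants for linear maps and for unitarily invariant maps.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

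The cone $\pd{n}$ of real symmetric or complex Hermitian positive definite matrices is a complete Riemannian manifold with distance
\[
\delta_2(A,B)=\Bigl[\sum\nolimits_{j=1}^n\log^2\lambda_j(A^{-1}B)\Bigr]^{1/2},
\]
for which congruences and inversion are isometries \cite[Chapter~6]{Bhatia}. Following a construction for subspaces \cite{YL}, Lim, Sepulchre, and Ye \cite{LSY} extended it to pairs $A\in\pd{m}$, $B\in\pd{n}$ with $m\le n$. They regard the ellipsoid of $A$ as contained in that of $B$ when $B_{11}\preceq A$, where $B_{11}$ is the leading $m\times m$ block. One may bring about containment by moving $A$ in $\pd{m}$ or by moving $B$ in $\pd{n}$. Their theorem says that the two costs are the same.

The resulting distance sees nothing of $B$ except $B_{11}$, and it depends on the order of the variables. One would like to replace $B_{11}$ by a better summary $\pi(B)$, such as a partial trace, a mean of principal submatrices, or a nonlinear version of the maps used to reduce the dimension of covariance data \cite{HSH}. For the relation $\pi(B)\preceq A$ to behave like containment, it should survive enlarging the outer ellipsoid and rescaling both ellipsoids. So $\pi$ should be order-preserving and homogeneous. We call such a map a \emph{reduction}, and ask how closely the two costs can agree.

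They agree exactly if $\pi$ takes an ellipsoid to a fixed projection of a fixed section. We call these reductions \emph{subquotients}. In suitable bases they are Schur complements of principal submatrices, so they go only slightly beyond \cite{LSY}. Our main result is a lower bound for the others.
\begin{quote}
\emph{Let $3\le m\le n$ and let $\pi$ be a $C^1$ reduction. Unless $\pi$ lies within an absolute constant factor of a single subquotient on all of $\pd{n}$, there is a pair of ellipsoids for which one cost exceeds the other by more than ten percent.}
\end{quote}
Neither constant depends on the dimensions. For reductions that are not $C^1$ we prove the same statement with a gap depending on $n$. Examples show that $m\ge3$ is necessary, that the constant factor cannot be omitted, and that the best threshold for $C^1$ reductions lies between $11/10$ and $\sqrt2$.

Earlier work in this direction changes the distance. Liu and Ye \cite{LY} prove the equality for a range of divergences, and there are analogues for probability measures \cite{CL} and for the Bures--Wasserstein distance \cite{AJ}. Where these works change dimension, they use linear maps. For positive linear maps, limits on dimension reduction in the Frobenius norm appear in \cite{BS}.

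The closest rigidity theorems that we know concern maps that do not lower the rank. Order embeddings of matrix domains are studied in \cite{MS}. Kleiner and Leeb \cite{KL} and Eskin and Farb \cite{EF} show that a quasi-isometry of an irreducible symmetric space of higher rank is a bounded distance from an isometry. For $m=n$, the qualitative part of our theorem is close to this. Fisher and Whyte \cite[Corollary~1.11]{FW} obtain a gap theorem for quasi-isometric embeddings between spaces of equal rank. For $n>m$, our maps lower the rank and are akin to the Lipschitz quotients of \cite{BJLPS}, so these theorems do not apply.

Our proof borrows two ideas. The plan of building a map at infinity and applying the fundamental theorem of projective geometry goes back to Mostow \cite{Mostow}. The convergence of eigenlines under an exponentially growing spectral gap is familiar from dominated splittings \cite{BG}. The difficulty here is that a direction in $\F^m$ may have many lifts to $\F^n$, and lifts of collinear points have no evident reason to be collinear. We overcome it by a topological argument.

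\subsection*{Notations and terminologies}
The field $\F$ is $\mathbb{R}$ or $\mathbb{C}$. Over $\mathbb{R}$, `Hermitian', `unitary', and `conjugate-linear' mean symmetric, orthogonal, and linear. We write $\mathbb{S}^n$ for the Hermitian matrices, $\preceq$ for their usual order, $\|\cdot\|$ for the Frobenius norm, and $B[x]\coloneqq x^*Bx$. If $Q_W$ is the orthogonal projection onto a subspace $W$, we set
\[
D_W(\theta)\coloneqq I-(1-\theta)Q_W,\qquad 0<\theta\le1,
\]
and we abbreviate $D_{\F x}$ to $D_x$. The projective space of $W$ is $\PP(W)$, and we often name a line by a vector spanning it.

\section{Positive definite matrices and projective spaces}\label{sec:prelim}

We collect the known results that we will use. The first is the equidimensional case of the theorem of \cite{LSY}.\footnote{The formula in the 2018 preprint has $\min$ in place of $\max$; its proof gives $\max$.}

\begin{theorem}[Lim--Sepulchre--Ye]\label{thm:LSY}
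For $A,A'\in\pd{m}$, the distances from $A$ to $\{H:A'\preceq H\}$ and from $A'$ to $\{G\in\pd{m}:G\preceq A\}$ both equal
\[
\delta_2^+(A,A')\coloneqq\Bigl[\sum\nolimits_{j=1}^m\max\{0,\log\lambda_j(A^{-1}A')\}^2\Bigr]^{1/2}.
\]
\end{theorem}

For the next three, see \cite{Artin}, \cite[Proposition~2B.6]{Hatcher}, and \cite{Bargmann,Ratz} respectively.

\begin{theorem}[Fundamental theorem of projective geometry]\label{thm:FTPG}
A continuous bijection between projective planes over $\F$ that maps lines onto lines is induced by a linear or conjugate-linear bijection.
\end{theorem}

\begin{theorem}[Borsuk]\label{thm:Borsuk}
A continuous odd map from a sphere to itself has odd degree.
\end{theorem}

\begin{theorem}[Wigner]\label{thm:Wigner}
A map from the rank-one orthogonal projections on $\F^m$ to those on $\F^n$ that preserves the trace inner product is induced by a linear or conjugate-linear isometry $\F^m\to\F^n$.
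\end{theorem}

A continuous map $x:\PP(\F^m)\to\PP(\F^n)$ defines a line bundle with fiber $x(v)$ over $v$. We call $x$ \emph{essential} if this bundle is nontrivial over every projective line. Maps induced by linear or conjugate-linear injections are essential. The property is preserved by homotopies and by linear changes of coordinates. It also passes from $x$ to any continuous $x'$ with $x'(v)\not\perp x(v)$ for all $v$, since orthogonal projection then identifies the two bundles.

\begin{lemma}\label{lem:zero}
Let $x$ be essential and $z\in\F^n$. Every two-dimensional subspace $\Pi\subseteq\F^m$ contains a vector $v\ne0$ with $x(v)\perp z$.
\end{lemma}
\begin{proof}
Otherwise the orthogonal projection of $z$ onto $x(v)$ is a nowhere zero section over $\PP(\Pi)$.
\end{proof}

\section{Containment of ellipsoids under a reduction}\label{sec:red}

\begin{definition}
Let $m\le n$. A \emph{reduction} is a map $\pi:\pd{n}\to\pd{m}$ such that $\pi(G)\preceq\pi(B)$ whenever $G\preceq B$, and $\pi(tB)=t\pi(B)$ for $t>0$. For $A\in\pd{m}$ and $B\in\pd{n}$, put
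\begin{align*}
d_-(A,B)&\coloneqq\min\{\delta_2(A,H):\pi(B)\preceq H\}=\delta_2^+(A,\pi(B)),\\
d_+(A,B)&\coloneqq\min\{\delta_2(B,G):\pi(G)\preceq A\}.
\end{align*}
Let $\kappa_+(\pi)$ and $\kappa_-(\pi)$ be the least constants with $d_+\le\kappa_+d_-$ and $d_-\le\kappa_-d_+$. The \emph{distortion} of $\pi$ is $\kappa(\pi)\coloneqq\max\{\kappa_+(\pi),\kappa_-(\pi)\}$.
\end{definition}

If $aB\preceq G\preceq bB$, then $a\pi(B)\preceq\pi(G)\preceq b\pi(B)$. Hence $\pi$ is locally Lipschitz, the minima exist, and $\kappa_-\le\sqrt m$. Taking $G$ to be a multiple of $B$ gives $\kappa_+\le\sqrt n$. We have $\kappa\ge1$, with equality exactly when $d_+=d_-$. In this language, \cite{LSY} proves that $B\mapsto B_{11}$ has distortion one.

\begin{definition}
Let $V\subseteq\F^n$ be a subspace and $P:V\to\F^m$ a linear or conjugate-linear surjection. The associated \emph{subquotient} is the reduction $\sigma$ given by
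\[
\sigma(B)[v]\coloneqq\min\{B[x]:x\in V,\ Px=v\}.
\]
\end{definition}

If $\mathcal{E}_B=\{x:B[x]\le1\}$, then $\mathcal{E}_{\sigma(B)}=P(\mathcal{E}_B\cap V)$. The minimum is attained at the $x$ that is $B$-orthogonal to $\ker P$. The argument of \cite{LSY} extends readily to these maps.

\begin{proposition}\label{prop:sub}
Every subquotient has distortion one.
\end{proposition}
\begin{proof}
By complex conjugation we may assume that $P$ is linear. Choose coordinates in three blocks so that $V$ consists of the first two and $P$ reads off the second. Then $\sigma$ is a composition of inversions and passages to principal submatrices. By Cauchy interlacing it does not increase $\delta_2$, so $d_-\le d_+$ by Theorem~\ref{thm:LSY}.

Write $B=N^*\diag(B_1,\sigma(B),B_3)N$ with $N$ block upper unitriangular. The matrix $G=N^*\diag(B_1,G_2,B_3)N$ has $\sigma(G)=G_2$ and $\delta_2(B,G)=\delta_2(\sigma(B),G_2)$. Minimizing over $G_2\preceq A$ gives $d_+\le d_-$.
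\end{proof}

We will use two operations on reductions, \emph{normalization} at $B$ and \emph{duality}:
\[
\pi_B(G)\coloneqq\pi(B)^{-1/2}\pi(B^{1/2}GB^{1/2})\pi(B)^{-1/2},\qquad \pi^\sharp(G)\coloneqq\pi(G^{-1})^{-1}.
\]
Note that $\pi_B(I)=I$, $\kappa_\pm(\pi_B)=\kappa_\pm(\pi)$, and $(\pi^\sharp)_{B^{-1}}=(\pi_B)^\sharp$. If $\pi$ is differentiable at $B$, let $L_B$ be the differential of $\pi_B$ at $I$, and let $T_B:\mathbb{S}^m\to\mathbb{S}^n$ be its adjoint. The map $L_B$ is positive and unital, so $T_B$ is positive and preserves the trace.

\begin{lemma}[Linearization]\label{lem:lin}
If $\pi$ is differentiable at $B$, then
\begin{equation}\label{eq:lin}
\|Z\|/\kappa_+\le\|T_BZ\|\le\kappa_-\|Z\|\qquad\text{for all }Z\succeq0.
\end{equation}
If $\pi$ is $C^1$, then $\kappa_\pm$ are the least constants for which \eqref{eq:lin} holds at every $B$, and $\kappa_\pm(\pi^\sharp)=\kappa_\pm(\pi)$.
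\end{lemma}
\begin{proof}
Normalize so that $B=I$ and $\pi(I)=I$, and let $t\downarrow0$. Since $d_-(e^{-tZ},I)=t\|Z\|$, there is $H_t$ with $\|H_t\|\le\kappa_+t\|Z\|$ and $\pi(e^{-H_t})\preceq e^{-tZ}$. Expanding and pairing with $Z$ gives
\[
t\|Z\|^2\le\tr(H_t\,T_BZ)+o(t)\le\kappa_+t\|Z\|\,\|T_BZ\|+o(t).
\]
Next let $H=T_BZ$ and $A=\pi(e^{-tH})\preceq I$. Then $d_+(A,I)\le t\|H\|$ and $d_-(A,I)=t\|L_BH\|+o(t)$. Hence $\|H\|^2=\tr(Z\,L_BH)\le\kappa_-\|Z\|\,\|H\|$. This proves \eqref{eq:lin}.

Suppose that $\pi$ is $C^1$ and that $a\|Z\|\le\|T_GZ\|\le b\|Z\|$ for all $G$ and $Z\succeq0$, with $a>0$. Fix $A$ and let $g(G)=d_-(A,G)$, so that $d_+(A,\cdot)$ is the distance to $\{g=0\}$. As $\max\{0,\log t\}^2$ is $C^1$, the function $g$ is $C^1$ where it is positive. After normalizing at such a point $G$, its gradient is $T_GZ$, where $Z$ is the positive part of $\log A^{-1}$ scaled to unit norm. Thus $a\le|\nabla g|\le b$ on $\{g>0\}$, and $d_-\le b\,d_+$ follows. For $0<c<a$, a minimizer of $g+c\,\delta_2(B,\cdot)$ exists and must have $g=0$. Hence $c\,d_+(A,B)\le g(B)$, and so $a\,d_+\le d_-$. Finally, $\pi_B$ and $(\pi_B)^\sharp$ have the same differential at $I$.
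\end{proof}

\section{Lower bounds on distortion}\label{sec:main}

The following is our main result.

\begin{theorem}\label{thm:gap}
There are an absolute constant $C$ and numbers $\varepsilon_n>0$ with the following property. Let $3\le m\le n$ and let $\pi:\pd{n}\to\pd{m}$ be a reduction. Suppose that either
\begin{enumerate}[\upshape (i)]
\item $\pi$ is $C^1$ and $\kappa(\pi)\le11/10$, or
\item $\kappa(\pi)\le1+\varepsilon_n$.
\end{enumerate}
Then there is a subquotient $\sigma$ such that
\begin{equation}\label{eq:gap}
\sigma(B)\preceq\pi(B)\preceq C\sigma(B)\qquad\text{for all }B\in\pd{n}.
\end{equation}
\end{theorem}

The proof occupies Section~\ref{sec:proof}. The constant $C$ that it yields is explicit but large, and $\varepsilon_n$ comes from compactness. We do not know whether $\varepsilon_n$ can be taken independent of $n$.

We first discuss the consequences and the limits of the theorem. Under \eqref{eq:gap}, the distances $d_-$ defined by $\pi$ and by $\sigma$ differ by at most $\sqrt m\log C$, however large they are. To recognize when \eqref{eq:gap} fails, observe that for nonzero $z$ and $v$,
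\begin{equation}\label{eq:test}
\lim_{\theta\to0}\sigma(D_z(\theta))[v]=0\quad\Longleftrightarrow\quad z\in V\text{ and }0\ne Pz\in\F v.
\end{equation}
Indeed, the limit is the squared Euclidean distance between $\F z$ and $P^{-1}(v)$. It follows that the dependence on the order of the variables cannot be removed cheaply.

\begin{corollary}
Let $3\le m\le n$, and let $\pi$ be a reduction with $\pi(QBQ^*)=\pi(B)$ for all permutation matrices $Q$. Then $\kappa(\pi)>1+\varepsilon_n$. If $\pi$ is $C^1$, then $\kappa(\pi)>11/10$.
\end{corollary}
\begin{proof}
Otherwise \eqref{eq:gap} holds. By \eqref{eq:test}, every $Q$ preserves $V\setminus\ker P$, hence $V$ and $\ker P$, and fixes each line of $V/\ker P$. But $\F^n$ is the sum of a trivial representation and an irreducible one of dimension $n-1\ge2$, and $V/\ker P$ must contain the latter.
\end{proof}

For two natural classes of reductions we can give sharp constants. These are proved in Section~\ref{sec:sharp}.

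\begin{theorem}\label{thm:sharp}
Let $2\le m\le n$ and let $\pi:\pd{n}\to\pd{m}$ be a reduction.
\begin{enumerate}[\upshape (i)]
\item If $\pi$ is the restriction of a linear map with adjoint $\pi^*$, then
\[
\kappa_+(\pi)^2=\max_v\rank\pi^*(vv^*),\qquad\kappa_-(\pi)^2=\max_x\rank\pi(xx^*).
\]
\item If $\pi(QBQ^*)=\pi(B)$ for all unitary $Q$, then $\kappa_+(\pi)\kappa_-(\pi)\ge\sqrt m$. Equality holds for $\pi(B)=\lambda_{\min}(B)I_m$.
\end{enumerate}
\end{theorem}

\begin{example}[The threshold cannot be raised to $\sqrt2$]
Let $n=2m\ge4$ and let $\pi(B)=B_{11}+B_{22}$ be the sum of the diagonal blocks. Theorem~\ref{thm:sharp}(i) gives $\kappa(\pi)=\sqrt2$. Since $\pi(D_z(\theta))\succeq I$ for all $z$ and $\theta$, \eqref{eq:test} shows that $\pi$ is not within any constant factor of a subquotient.
\end{example}

In the next two examples $\pi$ depends only on $B_{11}$. Passing to $B_{11}$ composes $T_B$ with an isometric embedding, so by Lemma~\ref{lem:lin} we may compute the distortion with $n=m$.

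\begin{example}[There is no gap for $m=2$]
For $0<\varepsilon<1/2$ and $B=(b_{ij})$, let
\[
\pi(B)=\begin{bmatrix}b_{11}^{1-\varepsilon}b_{22}^{\varepsilon}&b_{12}\\ b_{21}&b_{11}^{\varepsilon}b_{22}^{1-\varepsilon}\end{bmatrix}.
\]
A positive diagonal congruence of $B$ changes $\pi(B)$ by a positive diagonal congruence. So it suffices to compute $L_B$ when $b_{11}=b_{22}=1$. With $J=\diag(1,-1)$, we then have $\pi(B)=B$ and $B^{1/2}JB^{1/2}=(\det B)^{1/2}J$, whence
\[
L_BH=H-\varepsilon\tr(JH)J.
\]
This map is positive, since it only moves the two diagonal entries towards their mean. Its eigenvalues are $1$ and $1-2\varepsilon$. Thus $\pi$ is a smooth reduction with $\kappa(\pi)\le(1-2\varepsilon)^{-1}$. At $B=\diag(t,1,\dots,1)$ it has the diagonal entry $t^\varepsilon$, whereas the entries of a subquotient are rational in $t$. So $\pi$ is not within any constant factor of a subquotient.
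\end{example}

\begin{example}[The factor $C$ cannot be omitted]
Let $m\ge2$ and $0<\varepsilon<1/2$. Write $S=B_{11}$ and $h=1/\tr(S^{-1})$, and let $\pi(B)=S+\varepsilon hI$. This is a smooth reduction, and
\[
L_BH=RHR+\varepsilon\tr(hS^{-1}H)\,h\pi(B)^{-1},\qquad R=(I+\varepsilon hS^{-1})^{-1/2}.
\]
As $\tr(hS^{-1})=1$, we get $\|L_BH-H\|\le2\varepsilon\|H\|$, so $\kappa(\pi)\le(1-2\varepsilon)^{-1}$. For a unit vector $v$, the matrix $T_I(vv^*)$ has trace one and rank $m$. Hence $\kappa(\pi)>1$, and $\pi$ is not a subquotient.
\end{example}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:proof}

In this section $3\le m\le n$. The distortion enters the proof only through the following property.

\begin{definition}\label{def:descent}
A reduction $\pi$ \emph{admits descents} if for every $B$ there are continuous maps $G_k:\PP(\F^m)\to\pd{n}$, $k=0,1,2,\dots$, such that for every unit vector $v$,
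\begin{equation}\label{eq:descent}
I=G_0(v)\succeq G_1(v)\succeq\cdots,\qquad\det G_k(v)=e^{-k},\qquad\pi_B(G_k(v))[v]\le e^{-0.9k},
\end{equation}
and the eigenline of the least eigenvalue of $G_1(v)$ is an essential map of $v$.
\end{definition}

Since $\lambda_{\min}(G)I\preceq\pi_B(G)$, the conditions \eqref{eq:descent} imply that
\begin{equation}\label{eq:spec}
e^{-k}\le\lambda_{\min}(G_k)\le e^{-0.9k},\qquad\text{all other eigenvalues of $G_k$ are at least }e^{-0.1k}.
\end{equation}
In particular, the eigenline in the definition is well defined and continuous.

Lemmas~\ref{lem:smooth} and \ref{lem:rough} show that $\pi$ and $\pi^\sharp$ admit descents under (i) and (ii) respectively. Sections~\ref{sec:infinity}--\ref{sec:compare} deduce \eqref{eq:gap}.

\subsection{Constructing descents for $C^1$ reductions}

\begin{lemma}\label{lem:essential}
Let $T:\mathbb{S}^m\to\mathbb{S}^n$ be linear, positive, and trace-preserving, with $\frac{10}{11}\|Z\|\le\|TZ\|\le\frac{11}{10}\|Z\|$ for $Z\succeq0$. For every unit vector $v$, the largest eigenvalue of $\rho_v=T(vv^*)$ exceeds $0.9$. Its eigenline is an essential map of $v$.
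\end{lemma}
\begin{proof}
Let $a$ be this eigenvalue and $u_v$ a unit eigenvector. Since $\tr\rho_v=1$, both $a$ and $a^2+(1-a)^2$ are at least $\|\rho_v\|^2>0.82$. Hence $a>0.9$, so $a$ is simple and its eigenline is continuous.

Fix a two-dimensional subspace $\Pi\subseteq\F^m$. Let $\Sigma=T(Q_\Pi)$, and let $Q$ be the orthogonal projection onto the span of two leading orthonormal eigenvectors of $\Sigma$. For any orthonormal basis $v,w$ of $\Pi$ we have $\Sigma=\rho_v+\rho_w$, so
\[
0.81|u_v^*u_w|^2\le\tr(\rho_v\rho_w)=\tfrac12\bigl(\|\Sigma\|^2-\|\rho_v\|^2-\|\rho_w\|^2\bigr)\le1.21-0.82.
\]
Thus $|u_v^*u_w|<0.7$. Moreover $\Sigma=0.9(u_vu_v^*+u_wu_w^*)+R$ with $R\succeq0$ and $\tr R=0.2$. So the third largest eigenvalue of $\Sigma$ is at most $0.2$, and $\Sigma[z]\le0.2$ for unit $z\in\ker Q$. On the other hand, $\Sigma[z]\ge0.9(1-0.7)=0.27$ for unit $z\in\spn(u_v,u_w)$. Therefore $Qu_v$ and $Qu_w$ are linearly independent.

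We obtain a continuous map $f:\PP(\Pi)\to\PP(\operatorname{im}Q)$, $f(v)=\F Qu_v$, with $f(v)\ne f(v^\perp)$. Both spaces are circles if $\F=\mathbb{R}$ and two-spheres if $\F=\mathbb{C}$, and $v\mapsto v^\perp$ is the antipodal map. In these terms, normalizing $f(\omega)-s f(-\omega)$ for $0\le s\le1$ gives a homotopy from $f$ to an odd map. So $f$ has odd degree by Theorem~\ref{thm:Borsuk}. The bundle with fibers $f(v)$ thus has nonzero first Stiefel--Whitney class or first Chern class, respectively. Finally, $Q$ identifies it with the bundle with fibers $\F u_v$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\pi$ is $C^1$ and $\kappa(\pi)\le11/10$, then $\pi$ and $\pi^\sharp$ admit descents.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin} it suffices to treat $\pi$, and we may assume $B=I$ and $\pi(I)=I$. Let $\rho(G,v)=T_G(ww^*)$, where $w$ is a unit vector along $\pi(G)^{1/2}v$. Along any $C^1$ curve,
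\[
\frac{d}{dt}\log\pi(G)[v]=\tr\bigl(\rho(G,v)\,G^{-1/2}\dot GG^{-1/2}\bigr).
\]
By Lemmas~\ref{lem:lin} and \ref{lem:essential}, the leading eigenline of $\rho(G,v)$ is continuous in $(G,v)$ and its eigenvalue exceeds $0.9$. Smooth maps between manifolds are dense in the strong $C^0$ topology \cite[Chapter~2]{Hirsch}. So there is a smooth map $u:\pd{n}\times\PP(\F^m)\to\PP(\F^n)$ whose unit representatives satisfy $\rho(G,v)[u]>0.9$. It is nowhere orthogonal to the leading eigenline, so $u(I,\cdot)$ is essential.

For fixed $v$, solve
\[
\dot G_t=-G_t^{1/2}uu^*G_t^{1/2},\qquad u=u(G_t,v),\qquad G_0=I.
\]
The vector field is smooth and has unit Riemannian length. Hence the solution exists for all $t\ge0$ and is continuous in $v$. It decreases, $\det G_t=e^{-t}$, and $\pi(G_t)[v]\le e^{-0.9t}$. Thus \eqref{eq:descent} holds, and \eqref{eq:spec} holds for all real $t>0$. As $t\downarrow0$, the matrix $(I-G_t)/t$ tends to the projection onto $u(I,v)$, uniformly in $v$. The lowest eigenlines of $G_t$ therefore give a homotopy from $u(I,\cdot)$ to the lowest eigenline of $G_1$.
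\end{proof}

\subsection{Constructing descents without smoothness}

This subsection is needed only for case (ii). We first show that distortion one forces smoothness, and then use compactness.

\begin{lemma}\label{lem:exact}
If $\kappa(\pi)=1$, then $\pi$ is $C^1$ and $\kappa(\pi^\sharp)=1$. If also $\pi(I)=I$, then there is a linear or conjugate-linear isometry $X:\F^m\to\F^n$ such that for all $G$ and $v$,
\begin{equation}\label{eq:sandwich}
\pi(G)[v]\le G[Xv],\qquad\pi(G)^{-1}[v]\le G^{-1}[Xv].
\end{equation}
\end{lemma}
\begin{proof}
We claim that for each $B$ and $v\neq0$ there is $x$ with $\pi(G)[v]\le G[x]$ for all $G$, with equality at $G=B$. Normalize so that $B=I$, $\pi(I)=I$, and $|v|=1$. Since $d_+(D_v(e^{-t}),I)=t$, some $G$ has $\delta_2(I,G)=t$ and $\pi(G)[v]\le e^{-t}$. Then $\lambda_{\min}(G)\le e^{-t}$, which forces $G=D_{x_t}(e^{-t})$ for a unit vector $x_t$. For $0\le s\le t$ we have $D_{x_t}(e^{-s})\preceq e^{t-s}G$. So any limit point $x$ of $x_t$ as $t\to\infty$ satisfies $\pi(D_x(e^{-s}))[v]\le e^{-s}$ for all $s\ge0$. Now let $G$ be arbitrary and $c>G[x]$. For large $s$ we have $G\preceq ce^sD_x(e^{-s})$, so $\pi(G)[v]\le c$. This proves the claim.

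Call a linear map $\Phi:\mathbb{S}^n\to\mathbb{S}^m$ a \emph{support at $B$} if $\Phi(B)=\pi(B)$, $\Phi\succeq\pi$ on $\pd{n}$, and $\Phi(G)[v]=G[Xv]$ for some linear or conjugate-linear $X$. If $\pi$ is differentiable at $B$, then its differential is a support. Indeed, the claim gives the first two conditions. By \eqref{eq:lin}, $T_B$ preserves inner products of positive semidefinite matrices as well as traces, so it preserves rank-one projections, and Theorem~\ref{thm:Wigner} gives the third condition. Such $B$ are dense by Rademacher's theorem, and taking limits gives a support at every $B$.

The support is unique. To see this, normalize as before, and let $\Phi,\Phi'$ be supports at $I$. For a unit vector $z$, let $\Psi$ be a support at $I-\frac12zz^*$. Then
\[
\Psi(I)-\tfrac12\Psi(zz^*)=\pi(I-\tfrac12zz^*)\preceq I-\tfrac12\Phi(zz^*)\preceq\Psi(I)-\tfrac12\Phi(zz^*).
\]
So $\Phi(zz^*)$, and likewise $\Phi'(zz^*)$, lies below a matrix $\Psi(zz^*)$ of rank at most one. Write $\Phi(zz^*)=(Rz)(Rz)^*$ and $\Phi'(zz^*)=(R'z)(R'z)^*$, where $R,R'$ are linear or conjugate-linear surjections. We have shown that $Rz$ and $R'z$ are always linearly dependent. If $Rz=0$, then $R'z=R'(z'+z)-R'z'$ lies in $\F Rz'$ whenever $Rz'\ne0$, so $R'z=0$. Thus $R'=MR$ for an additive map $M$ with $Mv\in\F v$ for all $v$. Such an $M$ is scalar, and $\Phi(I)=\Phi'(I)$ gives $\Phi=\Phi'$.

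By uniqueness and local boundedness, the support $\Phi_B$ is continuous in $B$. The inequalities $\Phi_G(G-B)\preceq\pi(G)-\pi(B)\preceq\Phi_B(G-B)$ show that $\pi$ is $C^1$. So $\kappa(\pi^\sharp)=1$ by Lemma~\ref{lem:lin}. If $\pi(I)=I$, the common differential of $\pi$ and $\pi^\sharp$ at $I$ is a support for both, which is \eqref{eq:sandwich}.
\end{proof}

\begin{lemma}\label{lem:rough}
There is $\varepsilon_n>0$ such that $\pi$ and $\pi^\sharp$ admit descents whenever $\kappa(\pi)\le1+\varepsilon_n$.
\end{lemma}
\begin{proof}
We may fix $m$. Let $\mathcal{K}$ be the set of reductions $\tau$ with $\tau(I)=I$. By Arzel\`a--Ascoli it is compact under locally uniform convergence, and duality acts on it continuously. Let $\mathcal{K}_1=\{\tau\in\mathcal{K}:\kappa(\tau)=1\}$, which is invariant under duality by Lemma~\ref{lem:exact}.

If $\tau_i\to\tau$ and $\kappa(\tau_i)\to1$, then $\tau\in\mathcal{K}_1$. Indeed, a limit point of the minimizers defining $d_+$ for $\tau_i$ shows that $d_+\le d_-$ for $\tau$. For the reverse inequality, $\tau(G)\preceq A$ implies
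\[
\delta_2^+(A,\tau(B))\le\lim\delta_2^+(\tau_i(G),\tau_i(B))\le\delta_2(G,B).
\]

Fix an orthonormal basis $(E_j)$ of $\mathbb{S}^n$ and a small $h>0$. For $\tau\in\mathcal{K}$ and unit $v$, put
\[
\rho(\tau,v)=\sum\nolimits_jh^{-1}\bigl(\tau(I+hE_j)[v]-1\bigr)E_j.
\]
For $\tau\in\mathcal{K}_1$, \eqref{eq:sandwich} gives $\tau(I+H)[v]=1+H[Xv]+O(\|H\|^2)$ uniformly, and so $\rho(\tau,v)=(Xv)(Xv)^*+O_n(h)$. Choose $h$ small enough in terms of $n$. Then for all $\tau\in\mathcal{K}_1$ and all unit $v$, the leading eigenvalue of $\rho(\tau,v)$ is simple, its eigenline $u(\tau,v)$ is essential in $v$, and, by \eqref{eq:sandwich} again,
\[
\tau\bigl(D_{u(\tau,v)}(e^{-1})\bigr)[v]<e^{-0.9}.
\]
These properties are open in $\tau$, so they hold on a neighborhood $\mathcal{N}$ of $\mathcal{K}_1$. By compactness there is $\varepsilon_n>0$ such that $\tau,\tau^\sharp\in\mathcal{N}$ whenever $\tau\in\mathcal{K}$ and $\kappa(\tau)\le1+\varepsilon_n$.

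Let $\kappa(\pi)\le1+\varepsilon_n$, and let $\tau$ be a normalization of $\pi$ or $\pi^\sharp$. Every $\tau_G$ lies in $\mathcal{N}$. So the recursion
\[
G_0=I,\qquad G_{k+1}=G_k^{1/2}D_u(e^{-1})G_k^{1/2},\qquad u=u\bigl(\tau_{G_k},\tau(G_k)^{1/2}v\bigr),
\]
meets the requirements of Definition~\ref{def:descent}.
\end{proof}

\subsection{Lifting directions}\label{sec:infinity}

From now on we assume only that $\pi$ and $\pi^\sharp$ admit descents. Put $C_0=101$.

\begin{lemma}\label{lem:lift}
For every $B$ there are essential maps $x_B,y_B:\PP(\F^m)\to\PP(\F^n)$ such that, for all $G\in\pd{n}$ and all nonzero $x\in x_B(v)$, $y\in y_B(\xi)$,
\begin{align}
\frac{\pi(G)[v]}{\pi(B)[v]}&\le C_0\Bigl(\frac{G[x]}{B[x]}\Bigr)^{7/8}\lambda_{\max}(B^{-1}G)^{1/8},\label{eq:x}\\
\frac{\pi(G)^{-1}[\xi]}{\pi(B)^{-1}[\xi]}&\le C_0\Bigl(\frac{G^{-1}[y]}{B^{-1}[y]}\Bigr)^{7/8}\lambda_{\max}(BG^{-1})^{1/8}.\label{eq:y}
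\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:y} is \eqref{eq:x} for $\pi^\sharp$ at $B^{-1}$. For \eqref{eq:x}, normalize so that $B=I$, $\pi(I)=I$, and $|v|=1$. For $k\ge1$, let $x_k$ be a unit eigenvector for the least eigenvalue of $G_k(v)$. By \eqref{eq:spec},
\[
e^{-0.1(k+1)}\sin^2\angle(x_k,x_{k+1})\le G_{k+1}[x_k]\le G_k[x_k]\le e^{-0.9k}.
\]
So $\sin\angle(x_k,x_{k+1})\le e^{0.05-0.4k}<1$, and every $x_k$ is essential by induction. The sine of the angle is a metric on $\PP(\F^n)$. Hence the lines $\F x_k$ converge uniformly in $v$ to an essential map $x_B$, and a unit vector $x\in x_B(v)$ satisfies $\sin\angle(x_k,x)\le4e^{-0.4k}$.

By homogeneity we may assume $\lambda_{\max}(G)=1$. Choose $k\ge0$ with $e^{-0.8(k+1)}<G[x]\le e^{-0.8k}$. We claim that $G\preceq50e^{0.2k}G_k$. This is clear if $k=0$. If $k\ge1$, then
\[
G[x_k]^{1/2}\le G[x]^{1/2}+\sin\angle(x_k,x)\le5e^{-0.4k}.
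\]
For $z=ax_k+z'$ with $z'\perp x_k$, it follows that
\[
G[z]\le50e^{-0.8k}|a|^2+2|z'|^2\le50e^{0.2k}\bigl(e^{-k}|a|^2+e^{-0.1k}|z'|^2\bigr)\le50e^{0.2k}G_k[z].
\]
Applying $\pi$ to the claim gives $\pi(G)[v]\le50e^{-0.7k}\le50e^{0.7}G[x]^{7/8}\le C_0G[x]^{7/8}$.
\end{proof}

We call a pair of nonzero vectors $(x,v)$ a \emph{lift} if $x\in x_B(v)$ for some $B$, and $(y,\xi)$ a \emph{dual lift} if $y\in y_B(\xi)$ for some $B$. Different pairs may come from different base points $B$.

\subsection{Recovering the subquotient}

Throughout this subsection $\theta\downarrow0$. For nonzero $z\in\F^n$, consider the linear subspace
\[
S(z)\coloneqq\bigl\{\xi\in\F^m:\pi(D_z(\theta))^{-1}[\xi]=O(\theta^{-1/8})\bigr\}.
\]
We will repeatedly use the inequality $|\xi^*v|^2\le A[v]\,A^{-1}[\xi]$, valid for all $A\in\pd{m}$.

\begin{lemma}\label{lem:incidence}
The subspace $S(z)$ is either $\F^m$ or a hyperplane. If it is a hyperplane, then for every dual lift $(y,\xi)$,
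\begin{equation}\label{eq:incidence}
y^*z=0\quad\Longleftrightarrow\quad\xi\in S(z).
\end{equation}
If $(x,v)$ is a lift, then $S(x)=v^\perp$.
\end{lemma}
\begin{proof}
If $y^*z=0$, then $D_z(\theta)^{-1}[y]=|y|^2$, so $\xi\in S(z)$ by \eqref{eq:y}. By Lemma~\ref{lem:zero}, $S(z)$ therefore contains a nonzero vector of every two-dimensional subspace. So it has codimension at most one.

Suppose that $S(z)$ is a hyperplane, $\xi\in S(z)$, and $y\in y_B(\xi)$. Choose a two-dimensional $\Pi$ with $\Pi\cap S(z)=\F\xi$. Some nonzero $\xi'\in\Pi$ has $y_B(\xi')\perp z$. Then $\xi'\in S(z)$, so $\xi'\in\F\xi$ and $y^*z=0$.

Finally, let $(x,v)$ be a lift and $\xi\in S(x)$. By \eqref{eq:x},
\[
|\xi^*v|^2\le\pi(D_x(\theta))[v]\;\pi(D_x(\theta))^{-1}[\xi]=O(\theta^{3/4}).
\]
So $S(x)\subseteq v^\perp$, and equality follows from the codimension bound.
\end{proof}

The next lemma is the key step. It rests on the fact that a rank-one change of $G$ cannot change $\pi(G)$ quickly in two directions at once.

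\begin{lemma}\label{lem:span}
Let $(x_j,v_j)$, $j=1,2,3$, be lifts with $v_1,v_2,v_3$ linearly independent. Put $W=\spn(x_1,x_2,x_3)$ and $E=\spn(v_1,v_2,v_3)$. There is a linear or conjugate-linear bijection $P_W:W\to E$ with $S(z)=(P_Wz)^\perp$ for all nonzero $z\in W$.
\end{lemma}
\begin{proof}
Choose dual lifts $(y_i,\xi_i)$ with $\xi_i^*v_j=\delta_{ij}$. By Lemma~\ref{lem:incidence}, $y_i^*x_j\ne0$ exactly when $i=j$. So $\dim W=3$.

Suppose that $S(z)=\F^m$ for some nonzero $z\in W$. Choose a flag $\F z=W_1\subset W_2\subset W_3=W$, and set $B_j=D_{W_j}(\theta)$ and $M_j=\pi(B_j)^{-1}$. For $j=1,2$ there is a unit vector $z_j$ with
\[
B_{j+1}^{-1}=B_j^{-1}+(\theta^{-1}-1)z_jz_j^*,\qquad\lambda_{\max}(B_jB_{j+1}^{-1})=\theta^{-1}.
\]
If $y_{B_j}(\xi)\perp z_j$, then \eqref{eq:y} with base point $B_j$ gives
\begin{equation}\label{eq:step}
M_{j+1}[\xi]\le C_0\theta^{-1/8}M_j[\xi].
\end{equation}
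By Lemma~\ref{lem:zero}, every two-dimensional subspace contains such a $\xi\ne0$. Hence $M_{j+1}-C_0\theta^{-1/8}M_j$ has at most one positive eigenvalue, and \eqref{eq:step} holds on a whole hyperplane. Intersecting the two hyperplanes with $E$, we find a unit vector $\xi_\theta\in E$ with
\[
M_3[\xi_\theta]\le C_0^2\theta^{-1/4}M_1[\xi_\theta]=O(\theta^{-3/8}).
\]
Here we used $\tr M_1=O(\theta^{-1/8})$, which follows from $S(z)=\F^m$. On the other hand, \eqref{eq:x} gives $\pi(B_3)[v_j]=O(\theta^{7/8})$ for each $j$, and so $\pi(B_3)[\xi_\theta]=O(\theta^{7/8})$. This contradicts $1\le\pi(B_3)[\xi_\theta]\,M_3[\xi_\theta]$.

We may therefore define $p:\PP(W)\to\PP(\F^m)$ by $S(z)=p(z)^\perp$. By Lemma~\ref{lem:incidence}, a dual lift $(y,\xi)$ has $y\perp W$ exactly when $\xi\perp E$. With \eqref{eq:incidence}, this shows that $p$ takes values in $\PP(E)$. It also shows that the preimage of a projective line $\PP(E\cap\xi^\perp)$ is the projective line $\PP(W\cap y_I(\xi)^\perp)$.

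Every point of $\PP(E)$ is the intersection of two lines, and their preimages meet. So $p$ is surjective. Distinct lines then have distinct preimages, which meet in a single point, so $p$ is injective. This description of $p^{-1}$ also shows that it is continuous, because $y_I$ is. Now apply Theorem~\ref{thm:FTPG} to $p^{-1}$.
\end{proof}

\begin{lemma}\label{lem:pairing}
After replacing $\pi$ by its complex conjugate if necessary, we may rescale the first vector of each lift and each dual lift so that
\begin{equation}\label{eq:pairing}
y^*x=\xi^*v\qquad\text{for all lifts $(x,v)$ and all dual lifts $(y,\xi)$.}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:incidence}, the two sides vanish together. Let $(x,v)$ and $(x',v')$ be lifts with $v,v'$ independent. As $m\ge3$, they belong to a triple as in Lemma~\ref{lem:span}. On $W$, the functions $z\mapsto y^*z$ and $z\mapsto\xi^*P_Wz$ have the same kernel, and $P_Wx\in\F v$, $P_Wx'\in\F v'$. So there is $c\ne0$ such that
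\begin{equation}\label{eq:ratio}
\frac{y^*x}{y^*x'}=c\,\chi\Bigl(\frac{\xi^*v}{\xi^*v'}\Bigr)\qquad\text{for all dual lifts with }\xi^*v'\ne0,
\end{equation}
where $\chi$ is the identity or complex conjugation, according to the type of $P_W$.

The argument of $\chi$ takes every value in $\F$. Thus $\chi$ is determined by the unordered pair of lifts, and it is the same for the three pairs in a triple. Two pairs that share a lift have the same $\chi$: complete both to triples with one lift over a vector outside both planes. Any two pairs are joined by a chain of pairs sharing a lift, so $\chi$ is the same for all. If it is conjugation, replace $\pi(B),v,\xi$ by $\overline{\pi(B)},\bar v,\bar\xi$. This preserves \eqref{eq:x} and \eqref{eq:y} and makes $\chi$ the identity.

Where $\xi^*v\ne0$, write $r(y,\xi;x,v)=y^*x/\xi^*v$. By \eqref{eq:ratio}, the ratio $r(y,\xi;x,v)/r(y,\xi;x',v')$ does not depend on the dual lift when $v,v'$ are independent. The same follows for parallel $v,v'$ by comparing both with a lift over a generic third vector. Fix one lift, and rescale each $x$ so that its ratio to this one is $1$. Testing with a generic $\xi$ shows that all ratios are now $1$. So $r$ depends only on the dual lift, and we rescale $y$ to make it $1$.
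\end{proof}

The complex conjugate of a subquotient is a subquotient, so we may assume \eqref{eq:pairing}. Let $V$ be the span of the vectors $x$ in all lifts. If $\sum c_ix_i=0$, then \eqref{eq:pairing} gives $\xi^*\sum c_iv_i=0$ for every $\xi$. Hence $x\mapsto v$ extends to a linear surjection $P:V\to\F^m$, and $y^*z=\xi^*Pz$ for all $z\in V$. Let $\sigma$ be the associated subquotient. For every $B$ and all lifts and dual lifts,
\begin{equation}\label{eq:sigma}
\sigma(B)[v]\le B[x],\qquad\sigma(B)^{-1}[\xi]=\max_{0\ne z\in V}\frac{|\xi^*Pz|^2}{B[z]}\le B^{-1}[y].
\end{equation}

\subsection{Comparing $\pi$ with $\sigma$}\label{sec:compare}

We compare the shapes of $\pi(B)$ and $\sigma(B)$ first, and then their sizes. Put $C_1=4(2C_0^2)^{4/3}$ and $a(B)=\lambda_{\min}(\pi(B)^{-1}\sigma(B))$.

\begin{lemma}\label{lem:shape}
For every $B$, we have $a(B)\pi(B)\preceq\sigma(B)\preceq C_1a(B)\pi(B)$.
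\end{lemma}
\begin{proof}
Given $v\ne0$, let $\xi=\pi(B)v$, and take $x\in x_B(v)$ and $y\in y_B(\xi)$ scaled as in \eqref{eq:pairing}. Set
\[
\theta=\frac{|y^*x|^2}{B[x]\,B^{-1}[y]}\in(0,1],\qquad G=B-(1-\theta)\frac{Bxx^*B}{B[x]}.
\]
Then $G\preceq B$, $G[x]=\theta B[x]$, $G^{-1}[y]=(2-\theta)B^{-1}[y]$, and $\lambda_{\max}(BG^{-1})=\theta^{-1}$. Also
\[
\pi(B)[v]\,\pi(B)^{-1}[\xi]=|\xi^*v|^2\le\pi(G)[v]\,\pi(G)^{-1}[\xi].
\]
Multiplying \eqref{eq:x} and \eqref{eq:y} therefore gives $1\le2C_0^2\theta^{3/4}$, that is, $\theta^{-1}\le C_1/4$. By \eqref{eq:pairing} and \eqref{eq:sigma},
\[
\sigma(B)[v]\,\sigma(B)^{-1}[\xi]\le\tfrac14C_1|\xi^*v|^2.
\]
For $M=\pi(B)^{-1/2}\sigma(B)\pi(B)^{-1/2}$, this says that $M[w]\,M^{-1}[w]\le C_1/4$ for all unit $w$. Take $w=(w_1+w_2)/\sqrt2$, where $w_1,w_2$ are orthonormal eigenvectors for the extreme eigenvalues. We obtain $\lambda_{\max}(M)\le C_1\lambda_{\min}(M)$.
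\end{proof}

\begin{lemma}\label{lem:size}
For all $B$ and $B'$, we have $a(B')\le C_1^2a(B)$.
\end{lemma}
\begin{proof}
Suppose first that $B\preceq G$ and $\sigma(B)[v]=\sigma(G)[v]$ for some $v\ne0$. By Lemma~\ref{lem:shape},
\[
a(G)\pi(B)[v]\le a(G)\pi(G)[v]\le\sigma(G)[v]=\sigma(B)[v]\le C_1a(B)\pi(B)[v],
\]
so $a(G)\le C_1a(B)$. We join $B$ to $B'$ by two such steps.

As $a$ is invariant under scaling, we may assume that $\Delta=B'-B$ is positive definite. Choose a nonzero $z\in V$ that is $B$-orthogonal to $\ker P$. The $B'$-orthogonal complement of $\ker P$ in $V$ has dimension $m$, so it contains a nonzero $w$ with $w^*\Delta z=0$. Put
\[
G=B+\frac{\Delta ww^*\Delta}{\Delta[w]}.
\]
Then $B\preceq G\preceq B'$, $Gz=Bz$, and $Gw=B'w$. In particular, $z$ and $w$ are $G$-orthogonal to $\ker P$. Hence $\sigma(B)[Pz]=\sigma(G)[Pz]$ and $\sigma(G)[Pw]=\sigma(B')[Pw]$, as required.
\end{proof}

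Let $a_0=\inf_Ba(B)$. By Lemma~\ref{lem:size}, $0<a_0\le a(B)\le C_1^2a_0$ for all $B$. Lemma~\ref{lem:shape} now gives $a_0\pi\preceq\sigma\preceq C_1^3a_0\pi$. A positive multiple of a subquotient is a subquotient, so \eqref{eq:gap} holds with $C=C_1^3$. This proves Theorem~\ref{thm:gap}.

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\subsection{Linear reductions}
Let $r=\max_v\rank\pi^*(vv^*)$ and $s=\max_x\rank\pi(xx^*)$. For a unit vector $v$, the matrix $T_B(vv^*)$ is positive semidefinite, with trace one and rank at most $r$. If $Z=\sum\zeta_iv_iv_i^*\succeq0$ is a spectral decomposition, then all cross terms in $\|T_BZ\|^2$ are nonnegative, and so
\[
\|T_BZ\|^2\ge\sum\nolimits_i\zeta_i^2\|T_B(v_iv_i^*)\|^2\ge\|Z\|^2/r.
\]
For equality, choose $v$ and $B$ so that $B^{1/2}\pi^*(vv^*)B^{1/2}$ is a projection of rank $r$, and let $Z=\pi(B)^{1/2}vv^*\pi(B)^{1/2}$. By Lemma~\ref{lem:lin}, $\kappa_+=\sqrt r$.

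For a unit vector $x$, the matrix $L_B(xx^*)\preceq I$ has rank at most $s$, and hence trace at most $s$. Kadison's inequality $(L_BH)^2\preceq L_B(H^2)$ for unital positive maps \cite[Theorem~2.3.2]{Bhatia} gives $\|L_BH\|^2\le s\|H\|^2$ for all $H\in\mathbb{S}^n$. The adjoint obeys the same bound, so $\kappa_-\le\sqrt s$. Conversely, take a unit $x$ with $\rank\pi(xx^*)=s$, and let $A=\pi(I)$ and $B=I+e^txx^*$. As $t\to\infty$, we have $d_+(A,B)\le t+O(1)$ and $d_-(A,B)=\sqrt s\,t+O(1)$. Hence $\kappa_-=\sqrt s$.

\subsection{Unitarily invariant reductions}
After a congruence in $\pd{m}$, we may assume $\pi(I)=I$. Let $t\to\infty$. For each unit $v\in\F^m$ we have $d_+(D_v(e^{-t}),I)\le\kappa_+t$. So there is $G$ with $\|\log G\|\le\kappa_+t$ and $\pi(G)[v]\le e^{-t}$. By invariance we may take $G$ diagonal. Rounding the diagonal entries of $\log G$ down to integers preserves the second inequality and increases $\|\log G\|$ by at most $\sqrt n$.

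Only $O(t^n)$ matrices $G$ remain. One of them must therefore satisfy $\pi(G)[v]\le e^{-t}$ on a subset of the unit sphere of measure at least $ct^{-n}$, where $c>0$ does not depend on $t$. Put $A=\pi(G)$, and let $u$ be a leading unit eigenvector of $A$. The subset lies in the slab $|u^*v|\le\eta$, where $\eta^2=e^{-t}/\lambda_{\max}(A)$, and this slab has measure $O(\eta)$. Hence $\lambda_{\max}(A)=O(t^{2n}e^{-t})$. It follows that
\[
\sqrt m\,\bigl(t-O(\log t)\bigr)\le d_-(A,I)\le\kappa_-d_+(A,I)\le\kappa_-(\kappa_+t+\sqrt n),
\]
and so $\kappa_+\kappa_-\ge\sqrt m$.

For $\pi(B)=\lambda_{\min}(B)I_m$, containment can be achieved by lowering a single eigenvalue of $B$. This costs $\max\{0,\log\lambda_{\max}(A^{-1}\pi(B))\}\le d_-(A,B)$, so $\kappa_+\le1$. As $\kappa_-\le\sqrt m$ for every reduction, the bound is attained.

\end{document}
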